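\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Spare Gates and the Stability of Optimal Algebraic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circuit for a quadratic map with $K$ linearly independent outputs has at least $K$ product gates. Spiizer showed that for polynomial multiplication the circuits meeting this bound are rigid, even when their product gates have unbounded fan-in. He also compared unbounded fan-in with fan-in two for circuits with $K+1$ gates. We study circuits with $K+s$ gates, for every $s$.

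Over an algebraically closed field, we prove that a division-free circuit for any quadratic map, with $K+s$ product gates of any fan-in and any depth, can be replaced by $K+2s(s+1)$ products of two linear forms.

For the product of two polynomials in $l$ variables with the same positive degree bounds, we prove that rigidity decays linearly in $s$. Over every field, at least $K-30\cdot2^ls$ gates of such a circuit multiply evaluations of the two inputs at a common point, up to scalings and constant shifts. The factor $2^l$ is optimal up to the constant $30$. Over small finite fields this raises the known lower bound for division-free circuits of unbounded fan-in from $K+1$ to $(1+\Omega(2^{-l}))K$.

For one variable and fan-in two, in characteristic $0$ and with divisions allowed, we determine the exact loss. If the inputs have $k$ coefficients and the circuit has at most $3k-4$ gates, then at least $K-2s$ gates are of this form. Both $K-2s$ and $3k-4$ are sharp.
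\end{abstract}

\section{Introduction}

In an arithmetic circuit we count the product and division gates. Linear combinations and constants are free. A quadratic map with $K$ linearly independent coordinates needs at least $K$ such gates. If a circuit has $K+s$ of them, we say that it has $s$ \emph{spare gates}.

The basic example without spare gates is the Toom--Cook algorithm. It multiplies two polynomials by evaluating them at $K$ points, multiplying the values and interpolating. Spiizer \cite{Spi26} proved that no other circuit does as well, apart from scaling and shifting the evaluations. His circuits may nest products, and a product gate may have any number of inputs. This paper asks how far such rigidity extends beyond the optimum.

\subsection{Motivation}

A classification of the optimal circuits leaves open what one extra gate can do. With no spare gate, every gate computes a polynomial of degree at most $2$. With one spare gate, all the gates may carry the same terms of high degree, which cancel in the outputs. With $s$ spare gates, these terms range over a space of dimension up to $s$. Nothing bounds their degree or the number of variables they involve.

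\paragraph{Unbounded fan-in.} Let $C_2(\phi)$ be the least number of products of two linear forms whose span contains the coordinates of $\phi$. Let $C_\infty(\phi)$ be the least number of product gates in a division-free circuit of unbounded fan-in. Spiizer conjectured that these numbers agree, and named circuits with two or more spare gates as the obstacle. A first question is whether $C_2-K$ is bounded by any function of $C_\infty-K$. For approximate circuits the answer is no. Over $\mathbb{C}$ they need no spare gate at all \cite{Kum20,Spi26}. So an answer has to use exact cancellation.

\paragraph{Polynomial multiplication.} Toom--Cook needs many points, and its interpolation needs awkward constants. One might pay a few spare gates for an algorithm of a different kind. The question is how many of the evaluations a spare gate can replace.

\subsection{Previous work}

Winograd \cite{Win77} classified the homogeneous algorithms for univariate polynomial multiplication with exactly $K$ products. Spiizer \cite{Spi26} treated circuits with exactly $K$ gates, in any number of variables, with constants, divisions and unbounded fan-in. Over $\mathbb{R}$ he also proved $C_\infty\ge\min\{C_2,K+2\}$, when the span of the outputs contains no product of linear forms and contains a form of rank at least $4$. For a single quadratic form he proved $C_\infty=C_2$. We know of no earlier bound on $C_2-K$ in terms of $C_\infty-K$ for all quadratic maps, and of no stability theorem for circuits of unbounded fan-in.

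Over $\F_q$, Kaminski and Bshouty \cite{KB89} proved that bilinear algorithms for polynomials of degree $n$ need $3n-o(n)$ products, and found the exact number for $q/2<n\le q+1$. The first bound also holds for circuits of fan-in two with divisions \cite{BK06}. Wang \cite{Wan26} has further bounds in small cases. These results do not cover unbounded fan-in. There the known bound is $K+1$, for fields that lack the required points \cite{Spi26}.

We borrow several ideas. Killing a gate by setting one factor to zero is the substitution method \cite{Pan66,SW01}. Reading off the quadratic part of a circuit is due to Strassen \cite{Str73}. Keeping the terms of higher degree as one component is Spiizer's partial homogenization. Lemma~\ref{lem:count} is a bound on geometric rank \cite{KMZ23}, and its quadratic weights follow Strassen \cite{Str87}. Lemma~\ref{lem:side} uses an argument of Flanders \cite{Fla62}. Appendix~\ref{app:sharp} combines the minimal polynomials of Hankel matrices, as used in \cite{KB89}, with an ear decomposition, as in the splitting theorem of Lovitz and Petrov \cite{LP23}.

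\subsection{Our results}

Unless stated otherwise, circuits are division-free and have arbitrary depth, constants and fan-in.

\paragraph{All quadratic maps.} Up to a quadratic map in $2s$ linear forms, a gate of unbounded fan-in does no more than one binary product.

\begin{theorem}[Spare gates]\label{thm:general}
Let $\F$ be algebraically closed, and let $\phi$ be a quadratic map with $K$ linearly independent coordinates. Suppose that a division-free circuit with $K+s$ product gates computes $\phi$. Then there are $K+s$ products of two linear forms, and a space $L$ of linear forms with $\dim L\le2s$, such that every coordinate of $\phi$ is a linear combination of these products plus a quadratic form in $L$. In particular,
\[
C_2(\phi)\le K+2s(s+1).
\]
(Proved in Appendix~\ref{app:general}.)
\end{theorem}

No condition on the outputs is needed. It follows that $C_2=(1+o(1))C_\infty$ whenever $C_\infty-K=o(\sqrt K)$.

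\paragraph{Polynomial multiplication.} Let $x$ and $y$ be polynomials in $\tau_1,\dots,\tau_l$, both with $k_t\ge2$ coefficients in $\tau_t$. Their product has $K=\prod_t(2k_t-1)$ coefficients. For $\beta\in(\F\cup\{\infty\})^l$, the value $x(\beta)$ is a linear form in the coefficients of $x$. A coordinate $\beta_t=\infty$ selects the coefficient of $\tau_t^{k_t-1}$. A \emph{Toom--Cook gate} is a product gate whose factors, apart from nonzero constants, are
\[
\alpha\,x(\beta)+\gamma\qquad\text{and}\qquad\alpha'\,y(\beta)+\gamma',
\]
with $\alpha,\alpha',\gamma,\gamma'\in\F$ and $\alpha\alpha'\ne0$.

\begin{theorem}[Stability of Toom--Cook]\label{thm:stable}
Let $\F$ be any field. Every division-free circuit with $K+s$ product gates that computes the coefficients of $xy$ has at least
\[
K-30\cdot2^l\,s
\]
Toom--Cook gates whose products $x(\beta)y(\beta)$ are linearly independent. (Proved in Appendix~\ref{app:stable}.)
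\end{theorem}

For $s=0$ this is Spiizer's classification, for division-free circuits and inputs of equal shape. Over an infinite field, $\prod_tk_t$ spare gates suffice to avoid Toom--Cook gates altogether (Example~\ref{ex:none}). So the constant $30$ cannot be replaced by any number below $1$, for any $l$.

Over $\F_q$ there are only $(q+1)^l$ points $\beta$. This gives a lower bound.

\begin{corollary}[Finite fields]
Over $\F_q$, every division-free circuit for $xy$ with product gates of unbounded fan-in has at least $K+\bigl(K-(q+1)^l\bigr)/(30\cdot2^l)$ product gates.
\end{corollary}

\paragraph{Fan-in two.} Here we find the exact rate of decay in one variable, and the exact range in which it holds. Let $l=1$ and $k_1=k$, so that $K=2k-1$.

\begin{theorem}[A $3k-4$ theorem]\label{thm:sharp}
Let $0\le s\le k-3$, so that $K+s\le3k-4$.
\begin{enumerate}
\item[(a)] Over any field, if the span of $K+s$ products of two linear forms contains the coefficients of $xy$, then at least $K-2s$ of them are nonzero multiples of products $x(\beta)y(\beta)$.
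\item[(b)] In characteristic $0$, every circuit for $xy$ with $K+s$ gates, each a product of fan-in two or a division, has at least $K-2s$ Toom--Cook gates.
\item[(c)] Over an infinite field, the number $K-2s$ is attained for every such $s$, and there is an algorithm with $3k-3$ products and no Toom--Cook gate.
\end{enumerate}
(Proved in Appendices~\ref{app:sharp} and~\ref{app:examples}.)
\end{theorem}

The name is borrowed from Freiman's theorem on sumsets \cite{Fre73}, which has the same threshold.

\section{Overview of the proofs}

\subsection{Few factors of a gate matter}

We restrict the circuit to a family of lines. If a gate has degree at least $3$ on these lines, we pass to the lines on which one of its factors vanishes. This uses up a spare gate, so it happens at most $s$ times. Afterwards each gate either vanishes or has at most two factors that vary along the lines. The lines through one point span a subspace of codimension at most $2s$. The linear parts of the remaining factors vanish on this subspace. Expanding the circuit at that point gives Theorem~\ref{thm:general}.

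\subsection{Counting over a small field}

The last argument describes the gates at one special point. For Theorem~\ref{thm:stable} we need the polynomials that they compute. So we construct a field $\K$ of rational functions of transcendence degree at most $30s$. Every gate that is not a Toom--Cook gate will be a $\K$-linear combination of affine functions and earlier gates.

The field is built in three steps. First we apply the substitution method to $x$ over $\F(y)$, and to $y$ over $\F(x)$. This puts all but two factors of a typical gate into $\K$. Next, if such a gate has degree at least $3$, its part of degree at least $3$ gives an algebraic relation between the two remaining factors. Few of these relations can be independent. Finally, a product of two linear forms that is not an evaluation product has a factor in a fixed space of dimension at most $4s$.

It remains to count. A field of transcendence degree $c$ creates at most $2^lc$ linear relations among the outputs. So all but $O(2^ls)$ gates stay independent over $\K$.

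\subsection{The sharp bound}

For fan-in two we split the products into blocks that compute separate spaces of outputs. We show that a block with $\sigma$ spare products only sees the product $xy$ modulo a polynomial of degree at most $\sigma+1$. A block with $\sigma=0$ is one evaluation product. Any other block has at most $2\sigma$ outputs. We grow a block by one output at a time. Sylvester's rank inequality controls each step, and equality in it would split the block.

\section{Discussion and open problems}

Theorems~\ref{thm:stable} and~\ref{thm:sharp} show that Toom--Cook is forced well beyond the optimum. For $k_t\ge l$ and an infinite field, the least number of spare gates in a division-free circuit without Toom--Cook gates is $\Theta(\prod_tk_t)$. For one variable with $k\ge3$, fan-in two and characteristic $0$, it is exactly $k-2$.

We do not know whether the quadratic term in Theorem~\ref{thm:general} is needed. A linear bound would give $C_2=O(C_\infty)$. Our proof uses a point that need not be real, so it does not cover $\mathbb{R}$. For unbounded fan-in we do not treat divisions, because the zero of a factor may be a pole of a later gate. We also do not know whether the bound $K-2s$ holds for unbounded fan-in.

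\appendix

\section{Preliminaries}

Let $f_1,\dots,f_{K+s}$ be the polynomials computed by the product gates, in topological order. Let $V_0$ be the space of polynomials of degree at most $1$, let $V_i=V_{i-1}+\F f_i$, and let $V=V_{K+s}$. Each $f_i$ is a product of at least two \emph{factors} from $V_{i-1}$, counted with multiplicity. In a circuit with divisions, $f_i$ may also be a quotient of two elements of $V_{i-1}$. Let $W$ be the span of the outputs. Then $W\subseteq V$, so
\begin{equation}\label{eq:excess}
\dim V/(W+V_0)\le s.
\end{equation}
We write $v^{[j]}$ for the homogeneous component of $v$ of degree $j$, and $v^{[\ge j]}$ for the sum of those of degree at least $j$. The quadratic forms in a space $L$ of linear forms are denoted by $\Sym^2L$.

\begin{fact}[The quadratic part]\label{fact:quad}
Expand a division-free circuit at a point $\xi$. For a gate $f_i=\prod_ju_j$, let $u_{j,0}=u_j(\xi)$, let $u_{j,1}$ be the linear part of $u_j$ at $\xi$, and put
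\[
N_i=\sum_{j<j'}\Bigl(\prod_{r\ne j,j'}u_{r,0}\Bigr)u_{j,1}u_{j',1}.
\]
Then $W\subseteq\spn\{N_1,\dots,N_{K+s}\}$.
\end{fact}

Indeed, the quadratic part of $f_i$ at $\xi$ is $N_i$ plus a combination of the quadratic parts of earlier gates. An element of $W$ is its own quadratic part at every point.

For polynomial multiplication, let $B=\prod_t\{0,\dots,k_t-1\}$. The inputs are $(x_a)_{a\in B}$ and $(y_b)_{b\in B}$, and the outputs are $c_z=\sum_{a+b=z}x_ay_b$. So $W$ consists of the bilinear forms whose coefficient of $x_ay_b$ depends only on $a+b$. These forms are symmetric. For a linear functional $\lambda$ on $\F^B$ we write $\lambda(x)$ and $\lambda(y)$ for its values on the two inputs.

\begin{fact}[{Rank one Hankel tensors \cite[Appendix~D]{Spi26}}]\label{fact:rankone}
If a product of two linear forms is a nonzero element of $W$, then its factors are multiples of $x(\beta)$ and $y(\beta)$ for some $\beta\in(\F\cup\{\infty\})^l$.
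\end{fact}

We also use three standard facts \cite{Eis95}. Imposing $r$ equations on an irreducible affine variety leaves components of codimension at most $r$. Every fiber of a surjective morphism $Y\to Z$ of irreducible varieties has dimension at least $\dim Y-\dim Z$. An ideal and its initial ideal define varieties of the same dimension.

\section{Quadratic maps with few spare gates}\label{app:general}

Let $\F$ be algebraically closed, and let the circuit have $n$ variables. A \emph{family of lines} is an irreducible closed set $\cF\subseteq\F^n\times\F^n$ that is invariant under the connected group of maps
\[
(\xi,\eta)\mapsto(\xi+a\eta,\,b\eta),\qquad a\in\F,\ b\in\F\setminus\{0\}.
\]
Since $\cF$ is closed, it is also preserved when $b=0$. So its projection to the first factor is the closed irreducible set $Z=\{\xi:(\xi,0)\in\cF\}$.

The \emph{degree on $\cF$} of a polynomial $v$ is the degree in $t$ of $v(\xi+t\eta)\in\F[\cF][t]$. It is $-\infty$ if this element is zero. Since $\F[\cF]$ is a domain, degrees add under multiplication.

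\begin{lemma}\label{lem:lines}
There is a family of lines $\cF$ with $\dim\cF-\dim Z\ge n-2s$ on which every element of $V$ has degree at most $2$.
\end{lemma}

\begin{proof}
Start with $\cF=\F^n\times\F^n$. Suppose that some gate has degree at least $3$ on $\cF$, and let $f_i$ be the first one. Its factors have degree at most $2$, and some factor $u$ has positive degree. So $u$ is nonconstant on some line of the family. It has a zero $\xi$ on that line, and $(\xi,0)\in\cF$.

Consider the points of $\cF$ at which $u(\xi+t\eta)$ vanishes identically in $t$. They form a nonempty invariant set, cut out by three equations. Let $\cF'$ be an irreducible component of it. This component is invariant because the group is connected, and $\dim\cF'\ge\dim\cF-3$. The polynomial $u$ vanishes on the projection $Z'$ of $\cF'$ but not on all of $Z$. So $\dim Z'\le\dim Z-1$. Replacing $\cF$ by $\cF'$ therefore lowers $\dim\cF-\dim Z$ by at most $2$.

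The elements of $V$ of degree at most $2$ on $\cF$ form a subspace containing $W+V_0$. The step enlarges this subspace, because $f_i$ is zero on $\cF'$. By \eqref{eq:excess} there are at most $s$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\cF$ from Lemma~\ref{lem:lines} and any $\xi\in Z$. The fiber $\{\eta:(\xi,\eta)\in\cF\}$ has dimension at least $n-2s$. So the space $L$ of linear forms vanishing on it has dimension at most $2s$. Expand the circuit at $\xi$. By Fact~\ref{fact:quad} it suffices to show that each $N_i$ is a product of two linear forms modulo $\Sym^2L$.

If a factor of $f_i$ vanishes at $\xi$, its linear part divides $N_i$, and we are done. Otherwise no factor is zero on $\cF$, and the degrees of the factors add up to at most $2$. So $f_i=uvg$, where $g$ is a product of factors of degree $0$ on $\cF$. The linear part at $\xi$ of each such factor lies in $L$. Use subscripts $0$ and $1$ for values and linear parts at $\xi$. Then $g_0\ne0$ and $g_1\in L$. Modulo $\Sym^2L$,
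\[
N_i\equiv g_0u_1v_1+(v_0u_1+u_0v_1)g_1\equiv g_0^{-1}(g_0u_1+u_0g_1)(g_0v_1+v_0g_1).
\]
Finally, $\Sym^2L$ is spanned by at most $s(2s+1)$ products. So $C_2(\phi)\le K+s+s(2s+1)$.
\end{proof}

\section{Polynomial multiplication with unbounded fan-in}\label{app:stable}

Fix a division-free circuit for $xy$ with $K+s$ product gates. Let $\K$ be a field with $\F\subseteq\K\subseteq\F(x,y)$. Call the gate $f_i$ \emph{$\K$-dependent} if it lies in the $\K$-span $\K V_{i-1}$, taken inside $\F(x,y)$. A gate with at most one factor outside $\K$ is $\K$-dependent. Dependence is preserved when $\K$ grows.

\subsection{Counting the dependent gates}

\begin{lemma}\label{lem:count}
If $\K$ has transcendence degree $c$ over $\F$, then at least $K-2^lc$ gates are not $\K$-dependent.
\end{lemma}

\begin{proof}
The number of such gates is $\dim_\K(\K V/\K V_0)$. This is at least $K-d$, where $d$ is the dimension of
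\[
\Theta=\Bigl\{\theta\in\K^K:\ \sum_z\theta_zc_z\in\K V_0\Bigr\}.
\]
We show that $d\le2^lc$.

Take new variables $X_a,Y_b$, and let $I$ be the kernel of the map $\K[X,Y]\to\F(x,y)$ that sends them to $x_a,y_b$. The quotient is a domain whose fraction field has transcendence degree $2|B|-c$ over $\K$. So $I$ defines a variety of codimension $c$. For each $\theta\in\Theta$, the ideal $I$ contains $\sum_z\theta_zc_z(X,Y)$ plus a polynomial of degree at most $1$.

Give the variables the weight vectors
\[
X_a:\ \Bigl(1,\,a_1,\dots,a_l,\,-\sum_ta_t^2,\,-\sum_ta_t\Bigr),\qquad
Y_b:\ \Bigl(1,\,b_1,\dots,b_l,\,-\sum_tb_t^2,\,0\Bigr).
\]
Compare the weights of monomials lexicographically, and break ties by any monomial order. Let $z$ be the lexicographically largest index with $\theta_z\ne0$. The element of $I$ attached to $\theta$ then has the leading monomial $X_{\lfloor z/2\rfloor}Y_{\lceil z/2\rceil}$, with rounding in each coordinate.

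As $\theta$ ranges over $\Theta\setminus\{0\}$, exactly $d$ different indices $z$ occur. At least $d/2^l$ of them are congruent to each other modulo $2$. Their leading monomials are pairwise coprime. So the initial ideal of $I$ has codimension at least $d/2^l$.
\end{proof}

\subsection{Constructing the field}

In this subsection $\F$ is infinite.

\begin{lemma}[One input at a time]\label{lem:side}
There are a subspace $D\subseteq V$ and a set $\Gamma$ of at most $6s$ linear and quadratic forms with the following properties.
\begin{enumerate}
\item[(a)] Every gate outside $D$ has exactly one factor outside $D$.
\item[(b)] For every $v\in D$, both $v^{[2]}$ and the $x$-part of $v^{[1]}$ lie in $\F[\Gamma]$.
\end{enumerate}
\end{lemma}

\begin{proof}
View the elements of $V$ as polynomials in $x$ over $\F(y)$, and start with the affine space $A=\F(y)^B$. Suppose that some gate has degree at least $2$ on $A$, and take the first one. Its factors are affine on $A$, and one of them is nonconstant. Replace $A$ by the zero set of this factor in $A$. The elements of $V$ that are affine on $A$ form an $\F$-subspace containing $W+V_0$, and each step enlarges it. So after at most $s$ steps all of $V$ is affine on $A$, and $\codim A\le s$.

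Let $D$ consist of the elements of $V$ that are constant on $A$. A gate outside $D$ has degree exactly $1$ on $A$, which gives (a).

Let $D_0=D\cap(W+V_0)$. By \eqref{eq:excess} it has codimension at most $s$ in $D$. Write $v\in D_0$ as
\[
v=H(x,y)+\lambda(x)+\mu(y)+\text{const},\qquad H\in W.
\]
For $\eta\in\F^B$ define a linear map $T_\eta\colon D_0\to(\F^B)^*$ by $T_\eta v=H(\cdot,\eta)+\lambda$. The form $H(\cdot,y)+\lambda$ vanishes on the directions of $A$. So the matrix of $T_y$ has rank at most $s$ over $\F(y)$, and every $T_\eta$ has rank at most $s$. Choose $\eta_0$ for which the rank is largest. Let $U$ be the image and $D_1$ the kernel of $T_{\eta_0}$.

We claim that $H(\cdot,\eta)\in U$ for all $v\in D_1$ and all $\eta$. Suppose not, and let $T_{\eta_0}v_1,\dots,T_{\eta_0}v_\rho$ be a basis of $U$. The $\rho+1$ vectors
\[
T_{\eta_0+\varepsilon\eta}v_1,\ \dots,\ T_{\eta_0+\varepsilon\eta}v_\rho,\ H(\cdot,\eta)
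\]
are independent for $\varepsilon=0$, and hence for some $\varepsilon\ne0$. But $T_{\eta_0+\varepsilon\eta}v=\varepsilon H(\cdot,\eta)$. This contradicts the choice of $\eta_0$.

So for $v\in D_1$ we have $\lambda=-H(\cdot,\eta_0)\in U$. Since $H$ is symmetric, also $H\in U\otimes U$. Put $\nu(x)$ and $\nu(y)$ into $\Gamma$, for $\nu$ in a basis of $U$. These are at most $2s$ forms, and they give (b) on $D_1$. A complement of $D_1$ in $D$ has dimension at most $2s$. For each element $v$ of a basis of it, put $v^{[2]}$ and the $x$-part of $v^{[1]}$ into $\Gamma$.
\end{proof}

Call a gate \emph{plain} if two of its factors have degree at most $1$ and the others are nonzero constants.

\begin{lemma}[Gates of higher degree]\label{lem:high}
There is a field $\K_1$ of transcendence degree at most $26s$ such that every gate is plain or $\K_1$-dependent.
\end{lemma}

\begin{proof}
Take $D,\Gamma$ from Lemma~\ref{lem:side}, and take $D',\Gamma'$ from the same lemma with $x$ and $y$ exchanged. By \eqref{eq:excess}, the space $\{v^{[\ge3]}:v\in V\}$ has dimension at most $s$. Let $\cA$ be the $\F$-algebra generated by a basis of this space, $\Gamma$ and $\Gamma'$. It has at most $13s$ generators.

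Each generator is homogeneous of degree $1$ or $2$, or has no terms of degree below $3$. So if $g\in\cA$, then $g^{[0]},g^{[1]},g^{[2]}\in\cA$. By Lemma~\ref{lem:side}(b),
\begin{itemize}
\item every element of $D$ is a linear form in $y$ plus an element of $\cA$;
\item every element of $D'$ is a linear form in $x$ plus an element of $\cA$;
\item $D\cap D'\subseteq\cA$.
\end{itemize}

The field $\K_1$ will contain $\cA$. So the gates in $D$ or $D'$ are dependent, since they lie in $\cA+V_0$. Any other gate has exactly one factor outside $D$ and exactly one outside $D'$. If this is the same factor, the gate is dependent. Otherwise the first of these factors lies in $D'$ and the second in $D$. So the gate is
\[
f=(\lambda+g)(\mu+g')\,h,\qquad g,g',h\in\cA,\quad h\ne0,
\]
where $\lambda$ is a linear form in $x$, $\mu$ is a linear form in $y$, and $h$ is the product of the other factors. Call such a gate \emph{split}. Its part of degree at least $3$ is
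\begin{equation}\label{eq:high}
f^{[\ge3]}=\lambda\mu\,h^{[\ge1]}+\lambda\,(hg')^{[\ge2]}+\mu\,(hg)^{[\ge2]}+(hgg')^{[\ge3]}.
\end{equation}
The left side and the four coefficients on the right lie in $\cA$. If the first three coefficients vanish, then $h$ is constant and $g,g'$ have degree at most $1$, so $f$ is plain. Hence for a split gate that is not plain, \eqref{eq:high} is a nontrivial polynomial relation between $\lambda$ and $\mu$ over $\cA$.

Choose a maximal set $J$ of split gates that are not plain, subject to the forms $\lambda_j$ $(j\in J)$ being linearly independent and the forms $\mu_j$ $(j\in J)$ being linearly independent. Let $\K_1$ be generated by $\cA$ and these $2|J|$ forms. By \eqref{eq:high}, its transcendence degree is at most $13s+|J|$. It is at least $2|J|$, because the forms are algebraically independent over $\F$. So $|J|\le13s$, and the transcendence degree is at most $26s$.

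By maximality, every split gate that is not plain has $\lambda\in\spn\{\lambda_j\}$ or $\mu\in\spn\{\mu_j\}$. So at most one of its factors lies outside $\K_1$.
\end{proof}

\begin{lemma}[Products outside $W$]\label{lem:plain}
Let $P_1,P_2,\dots$ be products of two linear forms whose span has dimension at most $s$ modulo $W$. There is a space $L$ of linear forms with $\dim L\le4s$ that contains a factor of every $P_i\notin W$.
\end{lemma}

\begin{proof}
For a quadratic form $Q$, let $M_{a,b}$ be its coefficient of $x_ay_b$, and let $e_t$ be the $t$-th unit vector. Define linear maps
\begin{gather*}
R_0(Q)=\bigl(Q(x,0),\,Q(0,y)\bigr),\qquad R_1(Q)=M-M^T,\\
R_{t+1}(Q)=(M_{a+e_t,b}-M_{a,b+e_t})_{a,b}\qquad(1\le t\le l).
\end{gather*}
In the last line, $a$ and $b$ range over the indices in $B$ that remain in $B$ when $e_t$ is added. The common kernel of these maps is $W$.

Put each $P_i\notin W$ in class $j$, where $j$ is the first index with $R_j(P_i)\ne0$. Let $s_j$ be the dimension of the span of the $R_j(P_i)$ over class $j$. Choose $s_j$ products in the class whose images form a basis of this span. By triangularity, all the chosen products are independent modulo $W$. So $\sum_js_j\le s$. It suffices to find a suitable space of dimension at most $4s_j$ for each class.

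\emph{Class $0$.} Let $L_0$ be spanned by the $x$-parts and the $y$-parts of the factors of the chosen products. Write a product in the class as $(\lambda+\mu)(\lambda'+\mu')$, with $\lambda,\lambda'$ in $x$ and $\mu,\mu'$ in $y$. Both $\lambda\lambda'$ and $\mu\mu'$ lie in $\Sym^2L_0$, and one of them is nonzero. By symmetry let $\lambda\lambda'\ne0$. Then $\lambda,\lambda'\in L_0$. If $\mu\mu'\ne0$, then also $\mu,\mu'\in L_0$. Otherwise $\lambda$ or $\lambda'$ is itself a factor.

\emph{Class $1$.} The product is $\lambda(x)\mu(y)$. Its image $\lambda\mu^T-\mu\lambda^T$ is nonzero, so it has the column space $\spn\{\lambda,\mu\}$. Hence $\lambda$ lies in the sum of the column spaces of the chosen images. This sum has dimension at most $2s_1$.

\emph{Class $t+1$.} The product is a multiple of $\lambda(x)\lambda(y)$. Put $\lambda'=(\lambda_a)_a$ and $\lambda''=(\lambda_{a+e_t})_a$. The image is a nonzero multiple of $\lambda''\lambda'^T-\lambda'\lambda''^T$. As before, $\lambda'$ and $\lambda''$ lie in a fixed space of dimension at most $2s_{t+1}$. Since $k_t\ge2$, the linear map $\lambda\mapsto(\lambda',\lambda'')$ is injective. So $\lambda$ lies in a fixed space of dimension at most $4s_{t+1}$.
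\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
First let $\F$ be infinite. The quadratic part of a plain gate is a product of two linear forms, and it lies in $V$. By \eqref{eq:excess}, Lemma~\ref{lem:plain} applies to these products and gives a space $L$. Let $\K=\K_1(L)$. It has transcendence degree at most $30s$. By Lemma~\ref{lem:count}, at least $K-30\cdot2^ls$ gates are not $\K$-dependent.

By Lemma~\ref{lem:high} these gates are plain. None of their affine factors has its linear part in $L$, since such a factor would lie in $\K$. So their quadratic parts are nonzero elements of $W$. These parts are linearly independent, because the gates are independent modulo $V_0$.

If $\F$ is finite, view the circuit over an infinite extension. The conclusions of the last paragraph do not depend on the field. In both cases Fact~\ref{fact:rankone}, applied over $\F$, shows that these gates are Toom--Cook gates.
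\end{proof}

\section{Fan-in two: the sharp bound}\label{app:sharp}

Here $l=1$ and $s\le k-3$. We view $x$ and $y$ as binary forms of degree $k-1$. Let $X$ be the $2k$-dimensional space of pairs $(x,y)$. The elements of $W$ are the forms $H(x,y)=\theta(xy)$, where $\theta$ is a linear functional on the binary forms of degree $2k-2$.

For a nonzero binary form $g$, let $X(g)$ be the space of pairs of multiples of $g$. It has codimension $2\min\{\deg g,k\}$. Let $W(g)$ consist of the $H\in W$ whose functional vanishes on the multiples of $g$. It has dimension at most $\deg g$, and its elements are invariant under translation by $X(g)$. The \emph{rank} and the \emph{radical} of a quadratic form $Q$ are those of its polar form $Q(\xi+\eta)-Q(\xi)-Q(\eta)$. This convention works in every characteristic.

\begin{fact}[{Sylvester, see \cite[Theorem~1.44]{IK99}}]\label{fact:syl}
If the $k\times k$ Hankel matrix of $H\in W$ has rank $n<k$, then $H\in W(h)$ for a binary form $h$ of degree $n$. Consequently the quadratic form $H$ has rank $2n$ and radical $X(h)$.
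\end{fact}

\subsection{Blocks}

Let the products $P_i=\lambda_i\mu_i$, $1\le i\le K+s$, span a space containing $W$. Passing to a basis only lowers $s$, so we assume that they are linearly independent. For a set $I$ of indices put
\[
W_I=W\cap\spn\{P_i:i\in I\},\qquad\sigma(I)=|I|-\dim W_I,\qquad Y_I=\bigcap_{i\in I}(\ker\lambda_i\cap\ker\mu_i).
\]
The number $\sigma(I)$ is the dimension of $\spn\{P_i:i\in I\}$ modulo $W$. So $\sigma(I)\le s$.

Call $I$ \emph{separating} if $W$ is preserved by the coordinate projection that keeps the $P_i$ with $i\in I$ and deletes the others. Separating sets are closed under complement and intersection. The minimal nonempty ones are the \emph{blocks}. They partition the indices. Summing over the blocks $S$, we have $W=\bigoplus_SW_S$ and $\sum_S\sigma(S)=s$.

\begin{lemma}\label{lem:block}
For every block $S$ there is a binary form $g$ with $W_S\subseteq W(g)$ and $\deg g\le\sigma(S)+1$.
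\end{lemma}

\begin{proof}
We may assume $W_S\ne0$. Call $I\subseteq S$ \emph{good} if there is a form $g$ of degree $n<k$ with
\[
W_I\subseteq W(g),\qquad Y_I\subseteq X(g),\qquad\codim Y_I\le n+\sigma(I)+1.
\]
Then $2n\le\codim Y_I$, so $n\le\sigma(I)+1$ and $\codim Y_I\le2\sigma(I)+2$. The empty set is good, with $g=1$. We show that every good $I\ne S$ lies in a larger good set. Then $S$ is good, which proves the lemma.

\emph{Step 1: adding one output.} Write $H\in W_S$ as $Q_I+Q_J$, where $Q_I$ uses the products in $I$, and $Q_J=\sum_{i\in J}c_iP_i$ with $J\cap I=\emptyset$ and all $c_i\ne0$. If $I=\emptyset$, choose $H\ne0$ with $J$ minimal. If $I\ne\emptyset$, then $I$ is not separating, and we choose $H$ with $Q_J\notin W$ and $J$ minimal. Let $I'=I\cup J$.

We claim that $W_{I'}=W_I\oplus\F H$. Otherwise the $J$-parts of the elements of $W_{I'}$ contain a plane through $Q_J$. This plane has a basis of two elements with smaller supports. If $I=\emptyset$, this contradicts minimality. If $I\ne\emptyset$, minimality puts both elements in $W$, and then $Q_J\in W$, again a contradiction. Hence
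\[
\sigma(I')=\sigma(I)+|J|-1.
\]

\emph{Step 2: the new modulus.} Let $\varphi=(\lambda_i,\mu_i)_{i\in J}\colon X\to\F^{2|J|}$. Put $Y=Y_I$, $T=\varphi(Y)$ and $a=\dim T$. Then
\[
\codim Y_{I'}=\codim Y+a\le2\sigma(I)+2+2|J|=2\sigma(I')+4\le2k-2.
\]
The radical of $H$ contains $Y_{I'}$, so Fact~\ref{fact:syl} applies and gives a form $h$. Let $g'=\operatorname{lcm}(g,h)$ and $n'=\deg g'$. Then $W_{I'}\subseteq W(g')$ and $Y_{I'}\subseteq X(g)\cap X(h)=X(g')$. The last inclusion gives $n'<k$.

The form $Q_J$ is the pullback under $\varphi$ of a form on $\F^{2|J|}$ with nondegenerate polar form. Write $\perp$ for orthogonality with respect to it. The restriction to $T$ has rank $a-\dim(T\cap T^\perp)\ge2a-2|J|$, with equality exactly when $T^\perp\subseteq T$. So
\begin{equation}\label{eq:ranks}
2a-2|J|\le\rank(Q_J|_Y)=\rank(H|_Y)\le\rank(H|_{X(g)})\le2(n'-n).
\end{equation}
If $I=\emptyset$, this gives $\codim Y_{I'}=a\le n'+|J|=n'+\sigma(I')+1$, so $I'$ is good. If $I\ne\emptyset$ and $a<|J|+n'-n$, then
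\[
\codim Y_{I'}\le\bigl(n+\sigma(I)+1\bigr)+\bigl(|J|+n'-n-1\bigr)=n'+\sigma(I')+1,
\]
and again $I'$ is good. It remains to exclude equality throughout \eqref{eq:ranks} when $I\ne\emptyset$.

\emph{Step 3: equality would give $Q_J\in W$.} Let $h_1=g'/g$. Suppose that an irreducible form $\pi$ divides both $g$ and $h_1$. A multiple of $g'/\pi$ times a multiple of $g$ is divisible by $h$. So $X(g'/\pi)$ lies in the radical of $H|_{X(g)}$, and the last inequality in \eqref{eq:ranks} is strict. Hence $g$ and $h_1$ are coprime, and $W(g')=W(g)+W(h_1)$. Write $H=H_0+H_1$ accordingly.

The form $Q_J-H_1=H_0-Q_I$ is invariant under translation by $Y$. So the polar forms $b$ of $Q_J$ and $b_1$ of $H_1$ agree on $Y\times X$. The form $b_1$ descends to $X/X(h_1)$, which has dimension $2(n'-n)$, and its restriction to $Y$ already has that rank. Therefore
\begin{equation}\label{eq:perp}
b_1(\xi,Y)=0\quad\Longrightarrow\quad\xi\in X(h_1).
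\end{equation}
In particular $\ker\varphi\subseteq X(h_1)$.

By the first equality in \eqref{eq:ranks}, every element of $T^\perp$ is $\varphi(\eta)$ for some $\eta\in Y$. Then $b_1(\eta,Y)=b(\eta,Y)=0$. So $\eta\in X(h_1)$ by \eqref{eq:perp}, and $b(\eta,X)=b_1(\eta,X)=0$. This shows that $\varphi(X)\subseteq(T^\perp)^\perp=T$, that is, $X=Y+\ker\varphi$.

The form $Q_J-H_1$ vanishes on $\ker\varphi$ and is invariant under translation by $Y$. So it is zero. Thus $Q_J=H_1\in W$, contrary to the choice of $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
By Lemma~\ref{lem:block}, $\dim W_S\le\sigma(S)+1$ for every block. If $\sigma(S)=0$, then $S$ is a single product, and it lies in $W$. Fact~\ref{fact:rankone} applies to it. If $\sigma(S)\ge1$, then $\dim W_S\le2\sigma(S)$. So $K\le r+2s$, where $r$ is the number of blocks of the first kind.
\end{proof}

\subsection{From products to gates}

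\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $\K=\F(x,y)$, and expand every gate at the generic point $(x,y)$. The linear part of $v$ is its differential $dv$, a linear form over $\K$. Put
\[
N_i=du\,dv\quad\text{if }f_i=uv,\qquad\qquad N_i=-df_i\,dv/v\quad\text{if }f_i=u/v.
\]
In both cases the quadratic part of $f_i$ is $N_i$ plus a $\K$-linear combination of the $N_j$ with $j<i$. For a division this follows by expanding $u=f_iv$. So the $N_i$ span a space containing $W\otimes\K$.

Keep the index $i$ if $N_i$ is independent of the earlier $N_j$, and let $\delta$ be the number of discarded indices. Apply part (a) over $\K$ to the $K+s-\delta$ kept products. It gives a set $E$ of at least $K-2s+2\delta$ kept indices with
\[
N_i=\kappa_i\,\epsilon(\beta_i),\qquad\kappa_i\in\K\setminus\{0\},\quad\beta_i\in\K\cup\{\infty\}.
\]
Here $\epsilon(\beta)$ is the product of the two evaluation forms at $\beta$.

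Fix $i\in E$. Let $\{g,h\}$ be $\{u,v\}$ for a product gate and $\{f_i,v\}$ for a division gate. Name them so that $dg$ is $a$ times the evaluation form of the first input, and $dh$ is $b$ times that of the second, with $a,b\in\K\setminus\{0\}$. In characteristic $0$ it follows that $g,a\in\F(x)$ and $h,b\in\F(y)$. If $\beta_i\ne\infty$, then
\[
\beta_i=\frac{\partial g/\partial x_1}{\partial g/\partial x_0}=\frac{\partial h/\partial y_1}{\partial h/\partial y_0}\in\F(x)\cap\F(y)=\F.
\]
So the forms $\epsilon(\beta_i)$, $i\in E$, span an $\F$-subspace $W'\subseteq W$ of dimension $|E|$.

Choose a linear map $\Lambda\colon W'\to\F^{K+s}$ with $w\equiv\sum_j\Lambda(w)_jf_j$ modulo $V_0$. It is injective. So the last nonzero entries of the vectors $\Lambda(w)$ occur in $|E|$ different positions. At least $|E|-\delta\ge K-2s$ of these positions are kept indices. Let $j$ be one of them, and let it come from $w=\sum_{i\in E}\nu_i\epsilon(\beta_i)$ with $\nu_i\in\F$. Taking quadratic parts gives
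\[
\sum_{i\in E}\frac{\nu_i}{\kappa_i}N_i=\Lambda(w)_jN_j+(\text{a combination of kept }N_i\text{ with }i<j).
\]
Comparing the coefficients of $N_j$ shows that $j\in E$ and $\kappa_j\in\F$.

If $f_j$ is a product gate, then $\kappa_j=ab$. So $a$ and $b$ are constants, and $f_j$ is a Toom--Cook gate. If it is a division gate, we may assume by symmetry that $v=h$. Then $\kappa_j=-a\cdot(b/h)$, so $b/h$ is a nonzero constant. Some partial derivative of $h$ is then a nonzero constant multiple of $h$. This is impossible, since differentiation lowers the degree of a nonzero rational function in that variable.
\end{proof}

\section{Examples}\label{app:examples}

Let $\F$ be infinite. Examples~\ref{ex:pairs} and~\ref{ex:scroll} prove Theorem~\ref{thm:sharp}(c).

\begin{example}[The factor $2^l$]\label{ex:none}
Take a grid of $K$ points $\beta$ with $2k_t-1$ values in the $t$-th coordinate. Choose a functional $\lambda$ that is not proportional to any coordinate or to the evaluation at any grid point. The products
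\[
\bigl(x(\beta)+\lambda(x)\bigr)\,y(\beta)\quad(\beta\text{ in the grid}),\qquad\lambda(x)\,y_b\quad(b\in B)
\]
span a space containing every $x(\beta)y(\beta)$, and hence $W$. None of them is symmetric in $x$ and $y$, so none is a Toom--Cook gate. Here $s=\prod_tk_t$ and
\[
K=2^ls\prod_t\Bigl(1-\frac1{2k_t}\Bigr).
\]
The last product tends to $1$ as the $k_t$ grow. It is at least $1/2$ if all $k_t\ge l$.
\end{example}

\begin{example}[The bound $K-2s$]\label{ex:pairs}
Let $l=1$ and $0\le s\le k-3$. Start from Toom--Cook at $K$ points, and choose $s$ disjoint pairs of points. Replace the two products of a pair $\beta,\beta'$ by
\[
\bigl(x(\beta)+c\,x(\beta')\bigr)\bigl(y(\beta)+c\,y(\beta')\bigr)
\]
for three distinct nonzero values of $c$. Interpolation in $c$ recovers the two original products. Since $k\ge3$, evaluations at three distinct points are independent, so the new products are not Toom--Cook gates. There are $K+s$ products, and exactly $K-2s$ Toom--Cook gates.
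\end{example}

\begin{example}[The threshold $3k-4$]\label{ex:scroll}
Let $l=1$ and $k\ge3$. Write $x(\tau)=x^{\mathrm e}(\tau^2)+\tau x^{\mathrm o}(\tau^2)$, do the same for $y$, and put
\[
P(a,b)=\bigl(x^{\mathrm e}(a)+b\,x^{\mathrm o}(a)\bigr)\bigl(y^{\mathrm e}(a)+b\,y^{\mathrm o}(a)\bigr).
\]
As a polynomial in $(a,b)$, this has
\[
(2\lceil k/2\rceil-1)+(k-1)+(2\lfloor k/2\rfloor-1)=3k-3
\]
coefficients. The set $a\ne b^2$ is dense in the plane. So it contains $3k-3$ points at which the values of $P$ span all these coefficients. This span contains every $P(b^2,b)=x(b)y(b)$, and hence $W$. The first factor of $P(a,b)$ has the coefficients $1,b,a,\dots$, so it is a multiple of an evaluation only if $a=b^2$. The algorithm has $k-2$ spare gates and no Toom--Cook gate.
\end{example}

\end{document}
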